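\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Zk}{\mathbb{Z}^{\kappa}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cBb}{\bar{\mathcal{B}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SI}{S_{\mathcal{I}}}
\newcommand{\nb}{n_{\bar B}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\Hyp}[2]{$(\mathbf{H}_{#1}^{#2})$}

\title{A short proof of concentration inequalities\\ for non-causal random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

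\begin{document}
\maketitle

\begin{abstract}
Garnier and Langhendries obtained two Hoeffding-type inequalities for non-causal random fields, one under a uniform contraction hypothesis and one under a contraction in $L^m$. This paper proves both by a single short argument. The contraction is applied once, to the Euclidean norm of a vector of resampling errors, and one exponential supermartingale then gives the tail bound. The field is never approximated. The resulting inequality implies the original ones with their explicit constants, needs fewer hypotheses, and contains neither logarithmic factors nor the dimension of the lattice.
\end{abstract}

\noindent\textbf{Keywords:} non-causal random fields, Hoeffding's inequality, resampling, self-normalized martingales.

\tableofcontents

\section{Introduction}

Many guarantees in learning theory come from a bound on the distance between an empirical average and its mean. For independent data, the inequalities of Hoeffding and McDiarmid provide such bounds \cite{BLM}. For a Markov chain $X_t=F(X_{t-1},\varepsilon_t)$, one can reveal the observations in chronological order and use a coupling \cite{Paulin} or a martingale decomposition \cite{DF}.

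A word in a text or a pixel in an image depends on neighbors on every side. Doukhan and Truquet \cite{DT} introduced random fields with this kind of dependence, as solutions of
\[
X_t=F\big((X_{t+s})_{s\in\cB},\varepsilon_t\big),\qquad t\in\Zk .
\]
Garnier and Langhendries \cite{GL} established concentration inequalities for sums of $n$ local Lipschitz functions of such a field. They approximate the field by $d$ iterations of the equation and count lattice points shell by shell to bound the effect of each innovation. They then apply either McDiarmid's inequality or its extension by Combes \cite{Combes}, and tune $d$ and two truncation levels.

\subsection{Our contribution}

We prove the main theorems of \cite{GL} with two lemmas.
\begin{itemize}
\item Lemma~\ref{lem:resample} bounds the sum of the squared effects of resampling each random input. We do not estimate these effects one at a time. The quantity $\beta$ that controls their Euclidean norm satisfies $\beta\le \W\sqrt n+\rho\beta$, where $\rho<1$ is the contraction rate and $\W$ is the coupling constant.
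\item Lemma~\ref{lem:conc} turns this into a tail bound. It uses a supermartingale due to Delyon \cite{Delyon}, and treats the uniform case and the $L^m$ case together.
\end{itemize}
Both lemmas are proved in full from textbook measure-theoretic probability. No concentration inequality and no existence or uniqueness theorem for the equation is quoted. We also point out that the uniform hypothesis must be read in the form in which \cite{GL} uses it, since the formula printed there is too weak to imply concentration (Remark~\ref{rem:printed}).

\subsection{Outline of the paper}

Section~\ref{sec:model} sets out the model and the hypotheses. Section~\ref{sec:main} states the results and relates them to earlier work. The proof of the main theorem occupies Sections~\ref{sec:resample} and~\ref{sec:conc}. Appendix~\ref{app} checks that our constants are at least as good as those of \cite{GL}. Results of \cite{GL} are numbered as in its arXiv version.

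\section{Model}\label{sec:model}

\subsection{Some definitions and notations}

The state space $\cX$ is a Borel subset of a Banach space with norm $\|\cdot\|$. Banach-valued random variables are, as usual, strongly measurable, so we may take this space to be separable. We write $\|Y\|_m=(\E\|Y\|^m)^{1/m}$, and $\|Y\|_\infty$ for the essential supremum of $\|Y\|$.

For $\delta,\bar\delta\in\mathbb N^\kappa$, we use the following subsets of $\Zk$:
\[
\cB=\prod_{i=1}^\kappa[-\delta_i,\delta_i]\setminus\{0\},\qquad
\cBb=\prod_{i=1}^\kappa[-\bar\delta_i,\bar\delta_i].
\]
We put $n_B=\operatorname{Card}(\cB)+1$ and $\nb=\operatorname{Card}(\cBb)$. The innovations $\eps=(\varepsilon_t)_{t\in\Zk}$ are i.i.d.\ with values in a measurable space $E$.

\subsection{Local non-causal relations}

Let $F:\cX^{\cB}\times E\to\cX$ be measurable. We are given a field $X=(X_t)_{t\in\Zk}$, whose coordinates have a common law $\mu_X$, such that almost surely
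\begin{equation}\label{eq:model}
X_t=F\big((X_{t+s})_{s\in\cB},\varepsilon_t\big)\qquad\text{for all }t\in\Zk .
\end{equation}
In \cite{GL}, the field is also assumed to be stationary, and $\mu_X$ to be stable under $F$. We need neither assumption. Throughout, $m\in[2,\infty]$.

\subsubsection{Contraction hypothesis}

\paragraph{Hypothesis \Hyp{1}{m}.}
\emph{There are numbers $\lambda_s\ge0$, $s\in\cB$, with $\rho=\sum_{s\in\cB}\lambda_s<1$ and the following property. If all coordinates of the fields $Y$ and $Y'$ have law $\mu_X$, then for every $t$,}
\begin{equation}\label{eq:H1}
\big\|F\big((Y_{t+s})_{s\in\cB},\varepsilon_t\big)-F\big((Y'_{t+s})_{s\in\cB},\varepsilon_t\big)\big\|_m
\le\sum_{s\in\cB}\lambda_s\|Y_{t+s}-Y'_{t+s}\|_m .
\end{equation}

As in \cite{GL}, the joint law of $Y$, $Y'$ and $\eps$ is arbitrary. The contraction is called \emph{weak} if $m<\infty$ and \emph{uniform} if $m=\infty$.

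\begin{rem}\label{rem:printed}
In \cite{GL}, \Hyp{1}{\infty} is introduced as the limit of \Hyp{1}{m}, and it is used in the form \eqref{eq:H1}: Corollary~4.1 and Lemma~4.4 there iterate this inequality with $m=\infty$. The displayed definition, however, only says that $\|F(y,e)-F(y',e)\|\le\rho\operatorname{diam}(\cX)$. With that literal reading the theorem would be false.

Indeed, take $\kappa=1$, $\cX=[0,1]$ and $F(y_{-1},y_1,e)=\min(y_1,1/2)$. Let all the $X_t$ be equal to one variable, uniform on $\{0,1/2\}$. This is a stationary solution, $F$ preserves $\mu_X$, and the displayed condition holds with $\rho=1/2$. Yet $X_1+\dots+X_n$ is always at distance $n/4$ from its mean.
\end{rem}

\subsubsection{Coupling hypothesis}

\paragraph{Hypothesis \Hyp{2}{m}.}
\emph{There is $\V_m\in(0,\infty)$ such that $\|Y-Y'\|_m\le\V_m$ for variables $Y,Y'$ of law $\mu_X$. This is required for independent pairs if $m<\infty$, and for all pairs if $m=\infty$.}

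\medskip
Put $\W=2\V_m$ if $m<\infty$, and $\W=\V_\infty$ if $m=\infty$. Then
\begin{equation}\label{eq:W}
\|Y-Y'\|_m\le\W\qquad\text{for every pair $Y,Y'$ of variables of law $\mu_X$.}
\end{equation}
For $m<\infty$, this is the triangle inequality through a third copy independent of $(Y,Y')$.

\subsection{Function of interest $\Phi$ and the statistic $\SI$}

For $\Phi:\cX^{\cBb}\to\mathbb R$ and a set $\cI\subset\Zk$ of $n\ge1$ sites, let
\[
\SI=\sum_{t\in\cI}\Phi\big((X_{t+u})_{u\in\cBb}\big).
\]

\paragraph{Hypothesis \Hyp{3}{}.}
\emph{For all $y,y'\in\cX^{\cBb}$, we have $|\Phi(y)-\Phi(y')|\le\sum_{u\in\cBb}\|y_u-y'_u\|$.}

\medskip
The Lipschitz constant is normalized to $1$, as in \cite{GL}. We do not need the hypothesis \Hyp{4}{} of that paper, which says that $\Phi$ is bounded. By \Hyp{2}{m} and Fubini's theorem, $\|X_0-y\|_m<\infty$ for some $y\in\cX$. Hence \Hyp{3}{} gives $\SI\in L^m$.

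\section{Main Results}\label{sec:main}

\subsection{Concentration inequalities and expected deviation bound}

We use the convention $\theta^\infty=0$ for $0<\theta<1$.

\begin{theorem}[Concentration inequality, weak and uniform contraction cases]\label{thm:main}
Let $m\in[2,\infty]$. Assume \Hyp{1}{m}, \Hyp{2}{m} and \Hyp{3}{}, and put
\[
\sigma=\frac{\nb\W\sqrt n}{1-\rho}.
\]
Then $\E|\SI-\E\SI|\le\sigma/\sqrt2$, and for all $x\ge0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:main}
\pr\big(|\SI-\E\SI|\ge x\big)\le2\exp\Big(-\frac{\theta^2x^2}{\sigma^2}\Big)+\theta^m .
\end{equation}
In particular, for $m=\infty$,
\begin{equation}\label{eq:uniform}
\pr\big(|\SI-\E\SI|\ge x\big)\le2\exp\Big(-\frac{(1-\rho)^2x^2}{n\,(\nb\V_\infty)^2}\Big).
\end{equation}
\end{theorem}

The bounds of \cite{GL} are written, for $0<\rho<1$, in terms of
\begin{equation}\label{eq:dG}
d=\Big\lceil\frac{(1-1/m)\ln n}{\ln(1/\rho)}\Big\rceil
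\qquad\text{and}\qquad
G_0=1+n\,\nb\,n_B^3\,\Upsilon(d)^2d^\kappa ,
\end{equation}
where $\Upsilon$ is an explicit function recalled in Appendix~\ref{app}. They follow from Theorem~\ref{thm:main} because $G_0\ge2n/(1-\rho)^2$ for $n\ge2$.

\begin{cor}[The inequalities of Garnier and Langhendries]\label{cor:GL}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $n\ge2$ and $\rho>0$. Let $G\ge G_0$ and $x_0\ge0$.
\begin{itemize}
\item If $m=\infty$, then for $x\ge x_0$,
\begin{equation}\label{eq:GLuniform}
\pr\big(|\SI-\E\SI|\ge x\big)\le2\exp\Big(-\frac{2(x-x_0)^2}{(\nb\V_\infty)^2\,G}\Big).
\end{equation}
\item If $m<\infty$, then for $x\ge2x_0$,
\begin{equation}\label{eq:GLweak}
\pr\big(|\SI-\E\SI|\ge x\big)\le2\exp\Big(-\frac{2\rho^2(x/2-x_0)^2}{(\nb\V_m n^{2/m})^2\,G}\Big)+\frac{\rho^m}{n^2}.
\end{equation}
\end{itemize}
\end{cor}

Theorem~5.1 of \cite{GL} is \eqref{eq:GLuniform} with $G=G_0$ and $x_0=2\nb\V_\infty$. Its Theorem~5.2 is \eqref{eq:GLweak} with $G=G_0$, a particular $x_0>0$, and a larger additive term, which is at least $\rho^m/n$. Its simplified Theorems~3.2 and~3.3 have the same two forms, and the conditions on their constants $A$ and $E$, respectively, say precisely that $G\ge G_0$.

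The cases left out, $n=1$ and $m=1$, are degenerate. For finite $m$, the bounds of \cite{GL} then contain a division by zero and say nothing. For $m=\infty$ and $n=1$, comparison with an independent copy of $X$ gives $|\SI-\E\SI|\le\nb\V_\infty$, so the probability vanishes in the range $x>2\nb\V_\infty$ considered there.

\subsection{Comparison with other concentration inequalities}

\paragraph{Independent variables.}
When $\rho=0$ and $\nb=1$, \eqref{eq:uniform} is Hoeffding's inequality up to a factor $2$ in the exponent. The scalar inequality \eqref{eq:delyon} and the supermartingale built from it are due to Delyon \cite{Delyon}. Kuzborskij and Szepesv\'ari \cite{KS} already used resampling differences to self-normalize a function of independent variables. Lemma~\ref{lem:conc} combines these ideas with Markov's inequality, and we claim no novelty for it.

\paragraph{Causal chains and Gibbs fields.}
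The factor $1/(1-\rho)$ is familiar from contracting Markov chains \cite{DF}, chains with infinite memory \cite{AD}, and Gibbs fields under Dobrushin's condition \cite{Kulske}. Inequality \eqref{eq:onesite} below is a comparison inequality of Dobrushin's type.

\paragraph{Functions of an i.i.d.\ field.}
The closest earlier method is Wu's physical dependence \cite{Wu}, from which we take the resampling of one innovation. El Machkouri, Voln\'y and Wu \cite[Proposition~1]{EVW} combine it with Burkholder's inequality to bound moments of sums of stationary functions of an i.i.d.\ field. Wu, Jiang and Xu \cite{WJX} extend the method to spatial autoregressions. Lu, Wang and Zhang \cite{LWZ} resample one input of a non-causal equation on $\mathbb Z$ to obtain a Berry--Esseen bound.

That method could also give deviations of order $\sqrt n$ here. One would first show that $X$ is a function of $\eps$, then solve the recursion for the dependence coefficients, and then apply a convolution inequality. After Burkholder's inequality, a Gaussian term would come from optimizing the order of the moment. In our proof, an extra uniform input makes the first step unnecessary, and the one-line estimate \eqref{eq:beta} replaces the next two. The supermartingale gives the form \eqref{eq:main} directly.

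\paragraph{Non-causal random fields.}
We know of no earlier proof of the theorems of \cite{GL} other than the original one. Its denominators have order $n(\ln n)^\kappa$ in the uniform case and $n^{1+4/m}(\ln n)^\kappa$ in the weak case, and the second bound is informative only for $m>4$. Theorem~\ref{thm:main} gives deviations of order $\sqrt n$ at any fixed confidence level, for every $m\ge2$ and every $\kappa$.

\section{Resampling}\label{sec:resample}

\subsection{Definition}

We recall the usual way of simulating a conditional law \cite[Theorem~6.10]{Kallenberg}. For any random elements $\eta$ and $Y$, with $Y$ in a standard Borel space, there is a measurable map $h$ such that $(\eta,h(\eta,U))$ has the law of $(\eta,Y)$ whenever $U$ is uniform on $[0,1]$ and independent of $\eta$.

Theorem~\ref{thm:main} depends only on the law of $(\eps,X)$. We may therefore assume that $X=h(\xi)$, where $\xi=(\xi_j)_{j\in J}$ is the countable family of independent inputs given by
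\[
J=\Zk\cup\{*\},\qquad \xi_t=\varepsilon_t\quad(t\in\Zk),\qquad \xi_*=U .
\]
Let $\xi^j$ be $\xi$ with its coordinate $\xi_j$ replaced by a copy $\xi'_j$ independent of $\xi$. For any function $Z=f(\xi)$, write $Z^j=f(\xi^j)$.

Since $\xi^j$ has the law of $\xi$, the field $X^j=h(\xi^j)$ has marginals $\mu_X$ and solves \eqref{eq:model} with the innovations $(\xi^j_t)_{t\in\Zk}$. These innovations are equal to $\varepsilon_t$ at every site $t\ne j$.

\subsection{Difference bound for $\SI$}

\begin{lemma}\label{lem:resample}
Under the hypotheses of Theorem~\ref{thm:main}, $\ \sum_{j\in J}\|\SI-\SI^j\|_m^2\le\sigma^2$.
\end{lemma}

\begin{proof}
Put $a_j(t)=\|X_t-X^j_t\|_m$. By \eqref{eq:W}, $a_j(t)\le\W$. Using this bound when $t=j$, and \eqref{eq:H1} when $t\ne j$, we get
\begin{equation}\label{eq:onesite}
a_j(t)\le\W\,\mathbf 1_{\{t=j\}}+\sum_{s\in\cB}\lambda_s\,a_j(t+s).
\end{equation}
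Fix a finite set $K\subset J$, let $|\cdot|_2$ be the Euclidean norm of $\mathbb R^K$, and define
\[
b(u)=\Big(\sum_{t\in\cI+u}a_j(t)\Big)_{j\in K},\qquad \beta=\sup_{u\in\Zk}|b(u)|_2 .
\]
All coordinates of $b(u)$ lie in $[0,n\W]$, so $\beta$ is finite. Summing \eqref{eq:onesite} over $t\in\cI+u$ gives, coordinate by coordinate,
\[
b(u)\le\W\,\mathbf 1_{\cI+u}+\sum_{s\in\cB}\lambda_s\,b(u+s).
\]
The indicator vector has at most $n$ non-zero coordinates. Taking norms, and then the supremum over $u$, yields
\begin{equation}\label{eq:beta}
\beta\le\W\sqrt n+\rho\beta,\qquad\text{that is,}\qquad \nb\beta\le\sigma .
\end{equation}
By \Hyp{3}{}, the vector $(\|\SI-\SI^j\|_m)_{j\in K}$ is bounded coordinate by coordinate by $\sum_{u\in\cBb}b(u)$. Its norm is therefore at most $\nb\beta\le\sigma$. Since $K$ is arbitrary, the lemma follows.
\end{proof}

\section{Concentration inequality for $\SI$}\label{sec:conc}

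\subsection{A general concentration inequality}

We keep the notation $Z^k$ for the result of resampling the $k$-th input of $Z$.

\begin{lemma}\label{lem:conc}
Let $m\in[2,\infty]$ and $\sigma>0$. Let $Z\in L^m$ be a real measurable function of independent variables $\xi_1,\xi_2,\dots$, and suppose that $\sum_k\|Z-Z^k\|_m^2\le\sigma^2$. Then $\operatorname{Var}Z\le\sigma^2/2$, and for all $x\ge0$ and $\theta\in(0,1)$,
\[
\pr\big(|Z-\E Z|\ge x\big)\le2e^{-\theta^2x^2/\sigma^2}+\theta^m .
\]
\end{lemma}

\begin{proof}
Let $\cF_k$ be generated by $\xi_1,\dots,\xi_k$, with $\cF_0$ trivial, and put
\[
D_k=\E[Z\mid\cF_k]-\E[Z\mid\cF_{k-1}],\qquad
v_k=\E[D_k^2\mid\cF_{k-1}],\qquad
Q=\frac16\sum_{k\ge1}(D_k^2+2v_k).
\]
By martingale convergence, $Z-\E Z=\sum_kD_k$ almost surely and in $L^2$.

\medskip\noindent\emph{Size of $Q$.}
Let $D'_k$ be $D_k$ with $\xi_k$ replaced by $\xi'_k$. Integrating out $\xi_{k+1},\xi_{k+2},\dots$ shows that $D_k-D'_k=\E[Z-Z^k\mid\cF_k,\xi'_k]$. Given $\cF_k$, the variable $D'_k$ has mean $0$ and variance $v_k$. Hence
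\[
D_k^2+v_k=\E[(D_k-D'_k)^2\mid\cF_k],\qquad
2v_k=\E[(D_k-D'_k)^2\mid\cF_{k-1}].
\]
Conditional expectations contract $L^m$ and $L^{m/2}$, so each of these two variables has $L^{m/2}$ norm at most $\|Z-Z^k\|_m^2$. Summing over $k$ gives $\operatorname{Var}Z=\sum_k\E v_k\le\sigma^2/2$ and
\[
\|Q\|_{m/2}\le\frac16\Big(1+\frac12\Big)\sigma^2=\frac{\sigma^2}{4}.
\]
Set $q=\sigma^2/(4\theta^2)$. Then $\pr(Q>q)\le\theta^m$. This is Markov's inequality if $m<\infty$, and it holds because $\|Q\|_\infty<q$ if $m=\infty$.

\medskip\noindent\emph{Deviations when $Q\le q$.}
For every real $y$,
\begin{equation}\label{eq:delyon}
e^{\,y-y^2/6}\le1+y+y^2/3 .
\end{equation}
Indeed, the right side is positive, and the function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$, which has the sign of $y$. Taking $y=\tau D_k$ with $\tau\ge0$, we obtain
\[
\E\big[e^{\tau D_k-\tau^2D_k^2/6}\mid\cF_{k-1}\big]\le1+\tau^2v_k/3\le e^{\tau^2v_k/3}.
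\]
So the products $\prod_{k\le N}e^{\tau D_k-\tau^2(D_k^2+2v_k)/6}$ form a supermartingale starting from $1$, and Fatou's lemma gives
\[
\E\,e^{\tau(Z-\E Z)-\tau^2Q}\le1 .
\]
With $\tau=x/(2q)$, Markov's inequality yields
\[
\pr\big(Z-\E Z\ge x,\ Q\le q\big)\le e^{-\tau x+\tau^2q}=e^{-\theta^2x^2/\sigma^2}.
\]
The same bound holds for $-Z$, which has the same $Q$. Adding $\pr(Q>q)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Enumerate $J$ in any order. By Lemma~\ref{lem:resample}, Lemma~\ref{lem:conc} applies to $Z=\SI$. This gives \eqref{eq:main}, and the variance bound gives the bound on the expected deviation. For $m=\infty$, letting $\theta\uparrow1$ gives \eqref{eq:uniform}. \qed

\appendix
\section{Proof of Corollary~\ref{cor:GL}}\label{app}

This appendix only compares constants. Put $r=\ln(1/\rho)$, $d_0=\lfloor(\kappa-1)/r\rfloor$ and $P(y)=\sum_{i=0}^{\kappa-1}y^i/i!$. The function $\Upsilon$ of \cite{GL} is defined by
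\[
\Upsilon(d)=\frac1{n_B}+\frac{\kappa!}{r^\kappa}(1-T)+\kappa\Big(\frac{\kappa-1}{er}\Big)^{\kappa-1}\mathbf 1_{\{d\ge d_0\}},
\qquad
T=\begin{cases}
\rho^{d+1}P((d+1)r)&\text{if }d<d_0,\\
e^{-(\kappa-1)}P(dr)&\text{if }d=d_0,\\
\rho^{d}P(dr)&\text{if }d>d_0.
\end{cases}
\]

\begin{proof}
The function $e^{-y}P(y)$ has derivative $-e^{-y}y^{\kappa-1}/(\kappa-1)!$, so it decreases on $[0,\infty)$. Since also $d_0r\le\kappa-1$, we have $T\le e^{-dr}P(dr)$ in all three cases. Integrating the same derivative gives
\[
\Upsilon(d)-\frac1{n_B}\ \ge\ \int_0^d\kappa t^{\kappa-1}\rho^t\,dt\ \ge\ \sum_{c=1}^d\rho^c\ =\ \frac{\rho(1-\rho^d)}{1-\rho}.
\]
As $\rho>0$, the set $\cB$ is not empty, so $n_B\ge3$. As $n\ge2$ and $m\ge2$, \eqref{eq:dG} gives $d\ge1$ and $\rho^d\le n^{-(1-1/m)}\le2^{-1/2}$. Therefore
\[
(1-\rho)\,n_B\Upsilon(d)\ge1-\rho+3(1-2^{-1/2})\rho\ge\tfrac78,
\qquad
(1-\rho)^2G\ge3\big(\tfrac78\big)^2n\ge2n .
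\]
In other words, $\sigma^2\le(\nb\W)^2G/2$.

If $m=\infty$, then $\W=\V_\infty$, and \eqref{eq:uniform} gives \eqref{eq:GLuniform} with $x_0=0$. If $m<\infty$, then $\W=2\V_m$, and \eqref{eq:main} with $\theta=\rho n^{-2/m}$ gives \eqref{eq:GLweak} with $x_0=0$. In the stated ranges of $x$, a positive $x_0$ only increases the right-hand sides.
\end{proof}

\end{document}
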